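# The Exact False-Alarm Exponent of Transfer-Operator Change Detection and a Sharp Variance Bound for Finitely Dependent Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the change detector of Rajput, which bins a noisy expanding map into $N$ cells and takes the $\ell^1$-distance $S$ between the stationary vectors of two regularised empirical transition matrices. We determine the exponent of its false-alarm probability, including the constant. If the map has Lyapunov exponent $\lambda$, the noise level is $\delta$ and the effective sample size is $n_*$, then in an explicit moderate-deviation regime
$$
\log\mathbb P(S>\tau)\sim-\frac{\lambda\,n_*\tau^2}{8v_*\log\min(N,1/\delta)} .
$$
The constant $v_*\approx0.22305$ does not depend on the map.

This constant comes from an extremal problem that we solve exactly. For every $k$, every $n$ and every mean, we find the largest variance of a sum of $n$ consecutive terms of a stationary $(k-1)$-dependent sequence with values in $[0,1]$. The case $k=2$ is a theorem of Gandolfi, Keane and de Valk.

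## 1. Introduction

The sensitivity of a change detector is limited by its behaviour when nothing changes. The threshold must be high enough to make false alarms rare, and changes well below the threshold go unnoticed.

Rajput [R] proposes a detector for noisy expanding interval maps. The state space is divided into $N$ cells. Transition matrices are estimated from a baseline segment and from a later window, and are regularised with a parameter $\rho$. The score $S$ is the $\ell^1$-distance between their stationary vectors. Theorem 4.1 of [R] bounds the false-alarm probability exponentially. For segments of length $n$ and threshold $\tau$, its exponent is at most of order $n\rho^2\tau^2/N^4$. For histograms of independent observations, the exponent is of order $n\tau^2$ [W].

The purpose of this paper is to locate the truth between these two. Put
$$
v(q)=2\int_0^1(q^{1+x}-q^2)\,dx=2q\left(\frac{1-q}{\log(1/q)}-q\right),\qquad v_*=\max_{1/2\le q<1}v(q).
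$$
Numerically, $v_*\approx0.22305$, attained at $q\approx0.542$. For segment lengths $n_0,n_w$, put $n_*=n_0n_w/(n_0+n_w)$, and let $K=\min(N,1/\delta)$. For fine partitions, small noise and small $\rho$, and for thresholds in the range (5.4), we prove
$$
\mathbb P(S>\tau)=\exp\left(-(1+o(1))\frac{\lambda\,n_*\tau^2}{8v_*\log K}\right).
$$
Thus the factor $\rho^2/N^4$ can be improved to about $0.5604\,\lambda/\log K$, and no further.

The logarithm appears because a single observation predicts the next $\lambda^{-1}\log K$ steps of the orbit. A function of the binned state therefore behaves like a function of a sliding window of that length. To find the constant, one must know which bounded function of a sliding window has the most variable time average.

Our contributions are the following.

1. We determine the maximal variance of partial sums of stationary finitely dependent $[0,1]$-valued sequences, for every range, length and mean (Theorem 3.3).
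2. We show that the largest long-run variance of the indicator of a union of cells is $(v_*+o(1))\lambda^{-1}\log K$, and we construct sets that attain it (Theorem 4.3).
3. We deduce the false-alarm exponent of $S$ and its sharp detection boundary (Theorem 5.3 and Corollary 5.4). Unlike [R], we do not assume that the binned process is Markov.

For $(k-1)$-dependent sequences with mean $q$, Hoeffding's blocking argument [H] bounds the long-run variance by $kq(1-q)$. This gives $1/4$ in place of $v_*$, and it is sharp if stationarity is dropped. For $k=2$, the stationary problem is that of maximising one correlation. It was solved for two-block factors by Katz [Ka] and Finke (see [dV]), and for all one-dependent sequences by Gandolfi, Keane and de Valk [GKV]. We know of no earlier solution of the variance problem for $k\ge3$, where the correlations can no longer be maximised separately. The function $v$ itself is known as the asymptotic variance associated with sliding block maxima [RSF]; see also [BS]. Our result shows that sliding maxima are extremal among all window statistics with values in $[0,1]$.

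Section 2 fixes the model. Section 3 proves the variance inequality, and Section 4 transfers it to expanding maps. Section 5 treats false alarms and detection. Section 6 concludes.

## 2. Dynamical and Statistical Preliminaries

### 2.1. The noisy map

Identify $[0,1)$ with the circle. Let $T$ be piecewise $C^2$ and expanding. That is, there is a finite set $D$ such that, on each complementary arc, a lift of $T$ extends to a $C^2$ function on the closure with $|T'|>1$. We observe
$$
X_{t+1}=T(X_t)+\delta\xi_t \pmod 1,
$$
where the $\xi_t$ are independent standard Gaussian variables. The value $\delta=0$ is allowed. The transfer operator $L=L_\delta$ is the Frobenius–Perron operator of $T$ followed by convolution with the noise law. Write $V(g)$ for total variation and $\|g\|_{BV}=\|g\|_\infty+V(g)$.

**Assumption 2.1 (Uniform mixing and positive density).** There are $C_1,c_1>0$, $\theta\in(0,1)$ and $\delta_0\ge0$ such that, for $0\le\delta\le\delta_0$, the operator $L_\delta$ has an invariant probability density $h_\delta\ge c_1$ and
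$$
\Big\|L_\delta^jg-h_\delta\int g\Big\|_{BV}\le C_1\theta^j\|g\|_{BV}\qquad(j\ge0).
$$

**Remark 2.2.** The assumption holds, for some $\delta_0>0$, for every $C^2$ expanding circle map and every beta map with $\beta\ge2$. These maps are mixing and satisfy a one-step Lasota–Yorke inequality, which convolution preserves. Since $\|(L_\delta-L_0)g\|_1\le C\delta\|g\|_{BV}$, uniform decay follows from the stability theorem of [KL]. Bounded variation then gives $h_\delta\ge1/2$ on an arc of length bounded below. Whatever the noise, such an arc covers the circle after boundedly many steps, which gives the lower bound on $h_\delta$.

The process is always taken stationary, with marginal $\mu=h_\delta\,dx$. The letters $c,C$ denote positive constants independent of $N$, $\delta$, $\rho$ and the sample sizes. Assumption 2.1, positivity of $L$ and differentiation of the Gaussian kernel give
$$
\|h_\delta\|_{BV}\le C,\quad \|L^jg\|_{BV}\le C\|g\|_{BV},\quad \|L^jg\|_\infty\le C\|g\|_\infty,\quad V(Lg)\le\delta^{-1}\|g\|_1. \tag{2.1}
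$$

Let $h$ be the noiseless invariant density and $\lambda=\int h\log|T'|>0$. Comparing both $h$ and $h_\delta$ with $L_\delta^jh$ gives $\|h_\delta-h\|_1\le C(j\delta+\theta^j)$ for every $j$. Hence $h_\delta\to h$ in $L^1$ as $\delta\to0$. The function $\log|T'|$ has bounded variation, so its covariances are $O(\theta^j)$. By Chebyshev's inequality,
$$
\frac1m\sum_{t<m}\log|T'(X_t)|\to\lambda\quad\text{in probability as } m\to\infty,\ \delta\to0. \tag{2.2}
$$
Since $h_\delta$ is bounded, every finite set $\Gamma$ satisfies
$$
\mathbb P\big(\operatorname{dist}(X_t,\Gamma)\le r\text{ for some }t<m\big)\le Cmr\,\#\Gamma. \tag{2.3}
$$

### 2.2. The partition and the score

Divide the circle into $N$ equal cells, and put
$$
K=\min(N,1/\delta),\qquad \ell=\log K.
$$
We identify a union of cells with its set of indices.

For a segment with $n$ transitions, let $C_{ij}$ count the transitions from cell $i$ to cell $j$. Put $C_i=\sum_jC_{ij}$, and let $\nu(i)=C_i/n$ be the histogram. As in [R], set $\widehat P(i,j)=C_{ij}/C_i$, with a uniform row when $C_i=0$. For $0<\rho<1$, let $\widehat\pi_\rho$ be the stationary vector of
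$$
(1-\rho)\widehat P+\rho\,\mathbf 1\mathbf 1^\top/N .
$$
The baseline and the window are independent stationary segments with $n_0$ and $n_w$ transitions, as in the restart design of [R]. The score is
$$
S=\|\widehat\pi_{w,\rho}-\widehat\pi_{0,\rho}\|_1 .
$$

### 2.3. Long-run variance

For a union of cells $A$, define
$$
\gamma_j(A)=\operatorname{Cov}\big(\mathbf 1_A(X_0),\mathbf 1_A(X_j)\big),\qquad \sigma^2(A)=\gamma_0(A)+2\sum_{j\ge1}\gamma_j(A).
$$
By (2.1), $\|L(\mathbf 1_Ah_\delta)\|_{BV}\le CK$, whether $K=N$ or $K=1/\delta$. Assumption 2.1 then gives $|\gamma_j(A)|\le CK\theta^j\mu(A)$. Since $\gamma_j(A)=\gamma_j(A^c)$, we obtain
$$
|\gamma_j(A)|\le CK\theta^j\mu(A)\mu(A^c). \tag{2.4}
$$

## 3. Finite-Sample Variance of Finitely Dependent Sequences

A stationary sequence $(Z_t)$ is *$(k-1)$-dependent* if $(Z_t)_{t\le0}$ is independent of $(Z_t)_{t\ge k}$. Our candidate for the largest variance is the moving product
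$$
Z_t^*=B_tB_{t+1}\cdots B_{t+k-1},
$$
where the $B_t$ are independent Bernoulli variables with mean $q^{1/k}$. It satisfies $\mathbb EZ_0^*Z_j^*=q^{1+j/k}$ for $0\le j\le k$.

The moving product does not maximise each correlation. For $k=3$, the sequence $Z_t=B'_tB'_{t+2}$, with independent Bernoulli variables $B'_t$ of mean $q^{1/2}$, has $\mathbb EZ_0Z_2=q^{3/2}>q^{5/3}$. We therefore need a constraint that links different lags.

### 3.1. A joint constraint on several lags

The recursion (3.1) below is that of the Lovász local lemma on the line; compare [S], [LSS] and [MT]. We combine it with the upper bound on long runs that independence provides.

**Lemma 3.1.** *Let $(Z_t)_{t\ge0}$ be $\{0,1\}$-valued, with $\mathbb P(Z_t=1)=q\in[1/2,1)$ for all $t$. Let $m\ge1$. Suppose that $(Z_0,\dots,Z_t)$ is independent of $(Z_{t+m},Z_{t+m+1})$ for every $t$, and that*
$$
y_t=\mathbb P(Z_{t+1}=1\mid Z_t=1)
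$$
*is $m$-periodic. Then $y_0y_1\cdots y_{m-1}\le q$.*

*Proof.* Suppose that $y=y_0\cdots y_{m-1}>q$. Put $u_t=\mathbb P(Z_0=\dots=Z_t=1)$. Since $\mathbb P(Z_t=1,Z_{t+1}=0)=q(1-y_t)$, we have
$$
\begin{aligned}
u_t-u_{t+1}&\le q(1-y_t)&&(0\le t<m),\\
u_{t+m}-u_{t+m+1}&\le q(1-y_t)u_t&&(t\ge0).
\end{aligned}\tag{3.1}
$$
Define $w_{-1}=1$ and $w_t=(y_0\cdots y_t)^{-1}$. Then $w_t-w_{t-1}=(1-y_t)w_t$ and $w_{t+m}=w_t/y$. Independence gives $u_{t+m}\le qu_t$, so $u_tw_t$ decays geometrically. In particular,
$$
\Sigma=\sum_{t\ge0}u_t(1-y_t)w_t<\infty .
$$
Summation by parts, followed by (3.1), gives
$$
u_0+\Sigma=\sum_{t\ge0}w_t(u_t-u_{t+1})\le q\Big(\frac1y-1\Big)+\frac qy\,\Sigma. \tag{3.2}
$$
Since $u_0=q$ and $q/y<1$, it follows that $1\le1/y-1$. Thus $y\le1/2\le q$, a contradiction. ∎

### 3.2. From products to sums

The next step compares a subadditive function with a linear one. A related extremal property of linear functions appears in the theory of cutting planes [BCD].

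**Lemma 3.2.** *Let $k\ge2$ and $0<q<1$. Suppose that $R_1,\dots,R_{k-1}\in[0,1]$ satisfy*
$$
R_{j_1}\cdots R_{j_m}\le q\quad\text{whenever }j_1+\dots+j_m\ge k,
$$
*with repetitions allowed. If $a_1\ge\dots\ge a_{k-1}\ge0$, then*
$$
\sum_{j=1}^{k-1}a_jR_j\le\sum_{j=1}^{k-1}a_jq^{j/k}.
$$
*If $a_{k-1}>0$, equality forces $R_j=q^{j/k}$ for all $j$.*

*Proof.* With the convention $\log_q0=+\infty$, define for $1\le j\le k$
$$
e_j=\min\Big\{1,\ \inf_{j_1+\dots+j_m\ge j}\ \sum_{i=1}^m\log_qR_{j_i}\Big\}.
$$
This sequence is nonnegative, nondecreasing and subadditive. Moreover, $e_k=1$, and $R_j\le q^{e_j}$ for $j<k$.

Put $E_j=e_1+\dots+e_j$. For $j<k$, subadditivity gives
$$
2E_j=\sum_{i=1}^j(e_i+e_{j+1-i})\ge j\,e_{j+1}.
$$
Hence $E_{j+1}\le(1+2/j)E_j$, so $E_j/(j(j+1))$ is nonincreasing. The case $j=k-1$ also gives $E_{k-1}\ge(k-1)/2$. Therefore $E_j\ge j(j+1)/(2k)$, that is,
$$
\sum_{i=1}^j(e_i-i/k)\ge0\qquad(j<k). \tag{3.3}
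$$

By convexity of $x\mapsto q^x$,
$$
q^{j/k}-q^{e_j}\ge q^{e_j}\log(1/q)\,(e_j-j/k),
$$
with equality only if $e_j=j/k$. The weights $a_jq^{e_j}$ are nonnegative and nonincreasing. Abel summation and (3.3) now give $\sum_ja_j(q^{j/k}-q^{e_j})\ge0$. Both assertions follow. ∎

### 3.3. The sharp inequality

**Theorem 3.3.** *Let $(Z_t)$ be stationary, $(k-1)$-dependent and $[0,1]$-valued. Put $q=\max(\mathbb EZ_0,1-\mathbb EZ_0)$. Then, for every $n\ge1$,*
$$
\operatorname{Var}\Big(\sum_{t=1}^nZ_t\Big)\le\sum_{|j|<\min(n,k)}(n-|j|)\big(q^{1+|j|/k}-q^2\big).
$$
*Equality holds for $Z^*$ and for $1-Z^*$. If $1/2<q<1$ and $n\ge k$, these are the only extremal laws.*

*Proof.* The case $q=1$ is trivial. Replacing $Z$ by $1-Z$ if necessary, assume that $\mathbb EZ_0=q<1$. Next replace $Z_t$ by $\mathbf 1\{U_t\le Z_t\}$, where the $U_t$ are uniform on $[0,1]$ and independent of each other and of $Z$. This preserves the hypotheses, the mean and the covariances at nonzero lags. It strictly increases $\operatorname{Var}Z_0$ unless $Z$ is already binary. We may therefore assume that $Z$ is binary. The case $k=1$ is then immediate, so let $k\ge2$.

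Put $R_j=\mathbb P(Z_j=1\mid Z_0=1)$. Given $j_1+\dots+j_m\ge k$, sample $Z$ at times whose increments run periodically through $j_1,\dots,j_m$. Any $m$ consecutive increments add up to at least $k$. Lemma 3.1 therefore applies to the sampled sequence and gives $R_{j_1}\cdots R_{j_m}\le q$. Since
$$
\operatorname{Var}\Big(\sum_{t=1}^nZ_t\Big)=nq(1-q)+2\sum_{j=1}^{k-1}(n-j)_+(qR_j-q^2),
$$
Lemma 3.2 with $a_j=(n-j)_+$ proves the inequality. The moving product attains it.

Now suppose that equality holds, with $q>1/2$ and $n\ge k$. Then $R_j=q^{j/k}$ for all $j\le k$. By stationarity, $\mathbb P(Z_0=0,Z_1=1)=q(1-q^{1/k})$. The probabilities $\bar u_t=\mathbb P(Z_0=\dots=Z_t=0)$ thus satisfy (3.1) with $m=k$ and $y_t=q^{1/k}$.

They also satisfy $\bar u_{t+k}\le(1-q)\bar u_t$. Since $1-q<q$, the sums in (3.2) converge with $\bar u$ in place of $u$ and $y=q$. Both sides of (3.2) now equal $1-q+\Sigma$, so every inequality in (3.1) is an equality. Taking $t=k-1$ shows that every run of zeros followed by a one has length at least $k$, almost surely.

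Consequently, two ones at distance at most $k$ have only ones between them. This gives $u_j=q^{1+j/k}$ for $j\le k$, and $u_{j+k}=qu_j$ for all $j$. To compute the probability that $Z=1$ on a given finite set, fill the gaps of length at most $k$ and factor across the others. The result is the same as for $Z^*$, and these probabilities determine the law. ∎

For fixed $q\in[1/2,1)$, the maximal long-run variance is therefore $(v(q)+o(1))k$ as $k\to\infty$.

## 4. Sampling Variance for Noisy Expanding Maps

Throughout this section, $\varepsilon\in(0,1/2)$ is fixed, $K\to\infty$, and
$$
k=\lceil(1+\varepsilon)\ell/\lambda\rceil .
$$
Note that $K\to\infty$ forces $\delta\to0$.

### 4.1. The memory of the binned process

Logarithmic relaxation times for noisy expanding maps are well known; see [FNW]. We need the leading constant, which we obtain from a distortion argument along typical orbits.

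**Lemma 4.1.** *Fix $b<\infty$. Uniformly over $j\ge k-1$ and over functions $g$ with $|g|\le h_\delta$ and $V(g)\le bK$,*
$$
\Big\|L^jg-h_\delta\int g\Big\|_1\to0 .
$$

*Proof.* Put $m=\lceil(1+\varepsilon/2)\ell/\lambda\rceil$, and divide the circle into $m^2$ equal open arcs, called targets. Fix the noise, and write $F_t(x)$ for the value of $X_t$ when $X_0=x$. Call an open arc $J$ *good* if

- $F_t(J)\cap D=\varnothing$ for $0\le t<m$,
- $F_m$ maps $J$ bijectively onto a target, and
- $|J|\le K^{-1-\varepsilon/4}$.

Each good arc is a connected component of the set of $x$ for which $F_t(x)\notin D$ for $t<m$ and $F_m(x)$ lies in a target. Distinct good arcs are therefore disjoint.

On an arc with the first two properties, uniform expansion gives
$$
|(\log|F_m'|)'|\le C\sum_{t<m}|F_t'|\le C|F_m'| .
$$
Thus $F_m$ carries normalised Lebesgue measure on $J$ to a density whose logarithm is $C$-Lipschitz on the target. This density has $BV$ norm at most $Cm^2$. Also, $|J|\le Cm^{-2}/|F_m'(x)|$ for every $x\in J$.

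By (2.2) and (2.3), with probability tending to one,
$$
\operatorname{dist}(X_t,D)>m^{-2}\quad(t<m),\qquad |F_m'(X_0)|\ge K^{1+\varepsilon/4}.
$$
On this event, the target containing $X_m$ can be pulled back along the orbit one step at a time. Each pullback has length at most $m^{-2}$ and so avoids $D$. For large $K$, the last pullback is a good arc containing $X_0$.

Let $\bar g$ equal the average of $g$ on each good arc, and zero elsewhere. Averaging over the noise gives
$$
\mathbb E\|g-\bar g\|_1\le K^{-1-\varepsilon/4}V(g)+\mathbb P(X_0\text{ lies in no good arc})\to0 .
$$
Let $G$ be the average over the noise of the push-forward of $\bar g$ by $F_m$. Then $\|L^mg-G\|_1\to0$ and $\|G\|_{BV}\le Cm^2$. Since $L$ contracts $L^1$, Assumption 2.1 gives
$$
\Big\|L^jg-h_\delta\int g\Big\|_1\le2\|L^mg-G\|_1+Cm^2\theta^{j-m}.
$$
This tends to zero because $j-m\ge\varepsilon\ell/(2\lambda)-2$. ∎

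**Proposition 4.2.** *Fix $r\ge0$. Let $t_0<\dots<t_r$, let $A_0,\dots,A_r$ be unions of cells, and put $E=\{X_{t_i}\in A_i\text{ for all }i\}$. Let $E'$ be an event determined by $(X_t)_{t\ge t_r+k}$. Uniformly in these choices,*
$$
\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')\to0 .
$$
*Moreover, uniformly over unions of cells $A$,*
$$
\sum_{j\ge k}|\gamma_j(A)|=o(\ell). \tag{4.1}
$$

*Proof.* The density of $X_{t_r}$ restricted to $E$ is
$$
g=\mathbf 1_{A_r}L^{t_r-t_{r-1}}\big(\cdots\mathbf 1_{A_1}L^{t_1-t_0}(\mathbf 1_{A_0}h_\delta)\big).
$$
We have $0\le Lg\le h_\delta$ and $V(Lg)\le C_rK$. If $K=N$, the second bound follows from (2.1) and $V(\mathbf 1_Af)\le V(f)+N\|f\|_\infty$. If $K=1/\delta$, it follows from the last estimate in (2.1). Lemma 4.1, applied to $Lg$, and the Markov property of $(X_t)$ prove the first assertion.

In particular, $\gamma_j(A)\to0$ uniformly for $j\ge k$. By (2.4), the terms with $j\ge\ell/\log(1/\theta)$ have sum $O(1)$. There are $O(\ell)$ other terms, which proves (4.1). ∎

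### 4.2. The largest long-run variance

The extremal sets below consist of points whose orbits avoid a small random hole. They are dynamical versions of the moving product. Sets defined by a forbidden word were used in a similar way to partition de Bruijn networks in [FMMT].

**Theorem 4.3.** *Under Assumption 2.1, as $K\to\infty$,*
$$
\max_A\sigma^2(A)=(v_*+o(1))\frac{\log K}{\lambda},
$$
*where the maximum is over unions of cells.*

*Proof.* **Upper bound.** Consider any sequence of triples $(N,\delta,A)$ with $K\to\infty$. After taking complements and passing to a subsequence, assume that $\mu(A)\to q\in[1/2,1]$. If $q=1$, then $|\gamma_j(A)|\le\gamma_0(A)\to0$, and (4.1) gives $\sigma^2(A)=o(\ell)$.

Let $q<1$. Fix an integer $M\ge2$ and put $s=\lceil k/M\rceil$. For $1\le i<M$, choose $d_i$ to maximise $\mathbb P(X_d\in A\mid X_0\in A)$ over the integers $d\in[is,(i+1)s)$. Along a further subsequence, these maxima converge to numbers $R_i$.

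Suppose that $i_1+\dots+i_m\ge M$. Sample $\mathbf 1_A(X_t)$ at times whose increments run periodically through $d_{i_1},\dots,d_{i_m}$. Any $m$ consecutive increments add up to at least $Ms\ge k$. The laws of the sampled sequences have a weak limit point on $\{0,1\}^{\mathbb N}$. By Proposition 4.2, this limit satisfies the hypotheses of Lemma 3.1. Hence $R_{i_1}\cdots R_{i_m}\le q$.

Lemma 3.2, with $M$ in place of $k$, gives $\sum_iR_i\le\sum_iq^{i/M}$. Grouping the lags into blocks of length $s$ and using (4.1), we obtain
$$
\begin{aligned}
\sigma^2(A)&\le2s\Big(q-q^2+\sum_{i=1}^{M-1}(qR_i-q^2)\Big)+o(\ell)\\
&\le\frac{(1+\varepsilon)\ell}{\lambda}\cdot\frac2M\sum_{i=0}^{M-1}\big(q^{1+i/M}-q^2\big)+o(\ell).
\end{aligned}
$$
Letting $M\to\infty$ and $\varepsilon\to0$ proves the upper bound.

**Lower bound.** Let $q=e^{-a}$ attain $v_*$, and put $m=\lfloor(1-\varepsilon)\ell/\lambda\rfloor$. Divide the circle into $m^3$ equal arcs, called tiles. Mark each tile with probability $a/m$, independently of the other tiles and of the process. Let $H$ be the union of the marked tiles. Let $A$ be the union of the cells whose midpoint $x$ satisfies
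$$
T^tx\notin H\qquad(0\le t<m).
$$
We show that the average of $\sigma^2(A)$ over $H$ is large.

*Step 1: the cell predicts the next $m$ tiles.* Let $\Gamma$ consist of $D$ and the endpoints of the tiles. By (2.2), (2.3) and $\delta\le1/K$, with probability tending to one we have, for all $t<m$,
$$
|\delta\xi_t|\le \frac mK,\qquad\operatorname{dist}(X_t,\Gamma)>K^{-\varepsilon/4},\qquad\prod_{i<m}|T'(X_i)|\le K^{1-\varepsilon/2}.
$$
Let $x$ be the midpoint of the cell containing $X_0$, and put $\Delta_t=\operatorname{dist}(T^tx,X_t)$. Then $\Delta_0\le1/K$. As long as $\Delta_t\le K^{-\varepsilon/4}$,
$$
\Delta_{t+1}\le(1+CK^{-\varepsilon/4})|T'(X_t)|\Delta_t+m/K .
$$
For large $K$, induction gives $\Delta_t\le2m^2K^{-\varepsilon/2}<K^{-\varepsilon/4}$ for all $t<m$. Thus $T^tx$ and $X_t$ lie in the same tile. Put
$$
W_j=\mathbf 1\{X_j,\dots,X_{j+m-1}\notin H\}.
$$
By stationarity, $\mathbb P(\mathbf 1_A(X_j)\ne W_j\mid H)\to0$, uniformly in $j$ and $H$.

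*Step 2: tiles are seldom revisited.* Let $p_j$ be the probability that $X_0$ and $X_j$ lie in the same tile. Every tile $J$ has $\|\mathbf 1_Jh_\delta\|_{BV}\le C$, so Assumption 2.1 gives
$$
p_j=\sum_J\int_JL^j(\mathbf 1_Jh_\delta)\le C(m^{-3}+\theta^j).
$$
For fixed $j\ge1$, fixed noise values and almost every $x$, we have $F_j(x)\to T^jx\ne x$ as $\delta\to0$. Since $h_\delta\le C$, dominated convergence gives $p_j\to0$. Together, these facts show that $\sum_{j=1}^{2m}p_j\to0$.

The expected number of times $t<2m$ at which $X_t$ lies in a previously visited tile is therefore $o(m)$. Also, two independent trajectories of length $m$ share a tile with probability at most $Cm^2/m^3\to0$.

*Step 3: averaging over the hole.* A given collection of $r$ distinct tiles is unmarked with probability $(1-a/m)^r$. Step 2 therefore gives, uniformly for $0\le j\le m$,
$$
\mathbb E[W_0W_j]=q^{1+j/m}+o(1),\qquad\mathbb E\big[\mathbb E(W_0\mid H)^2\big]=q^2+o(1).
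$$
For the second identity, use two independent trajectories and the same $H$. By Step 1,
$$
\mathbb E_H\gamma_j(A)=q^{1+j/m}-q^2+o(1)\qquad(0\le j\le m).
$$
Bound the covariances with $m<j<k$ by $1$ in absolute value, and use (4.1) for the rest. This yields
$$
\mathbb E_H\sigma^2(A)\ge mv_*-2(k-m)-o(\ell)\ge(v_*-5\varepsilon-o(1))\,\ell/\lambda .
$$
Some $H$ does at least as well as the average, and $\varepsilon$ is arbitrary. ∎

## 5. Sharp Limits for Change Detection

In Lemmas 5.1 and 5.2, $K$ is sufficiently large, and all constants depend only on $C_1,c_1,\theta$.

### 5.1. Exponential moments

We use Nagaev's perturbation method (see [HH]), with a norm adapted to the partition.

**Lemma 5.1.** *Let $A$ be a union of cells. Let $U_t$ be either $\mathbf 1_A(X_t)$ or $\mathbf 1\{X_t\in A,X_{t+1}\notin A\}$, and put $p=\mathbb EU_0$ and $\bar U=n^{-1}\sum_{t<n}U_t$. For $n\ge\ell^2$ and $0<x\le1$,*
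$$
\mathbb P(|\bar U-p|>x)\le Ce^{-cnx^2/\ell},\qquad\mathbb P(\bar U\le p/2)\le Ce^{-cnp/\ell}. \tag{5.1}
$$
*For $U_t=\mathbf 1_A(X_t)$ and real $|z|\le c/\ell$, we also have*
$$
\log\mathbb Ee^{zn(\bar U-p)}=\tfrac12n\sigma^2(A)z^2+O\big(1+n\ell^2|z|^3\big). \tag{5.2}
$$

*Proof.* If $K=N$, work on $BV$ with the norm $\|g\|=\|g\|_\infty+V(g)/N$. Otherwise work on $L^\infty$. In both cases, multiplication by $\mathbf 1_A$ or $\mathbf 1_{A^c}$ has norm at most $2$. Put $\Pi g=h_\delta\int g$. Assumption 2.1 and (2.1) give
$$
\|L^j-\Pi\|\le C\min(1,K\theta^j)\le C'e^{-2j/\ell}.
$$
The last step uses $\min(1,u)\le u^\kappa$ with $\kappa=2/(\ell\log(1/\theta))\le1$. Consequently,
$$
(w-L)^{-1}=\frac{\Pi}{w-1}+\sum_{j\ge0}w^{-j-1}(L^j-\Pi)
$$
has norm at most $C\ell$ on $\Omega=\{w:|w|\ge e^{-1/\ell},\ |w-1|\ge1/(4\ell)\}$.

According to the choice of $U_t$, let $Qg=L(\mathbf 1_Ag)$ or $Qg=\mathbf 1_{A^c}L(\mathbf 1_Ag)$. Put $L^{(z)}=L+(e^z-1)Q$. Then $\|Q\|\le C$ and
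$$
\mathbb Ee^{zn\bar U}=\int(L^{(z)})^nh_\delta .
$$
For complex $|z|\le2c/\ell$, with $c$ small, a Neumann series shows that the resolvent of $L^{(z)}$ exists on $\Omega$ and differs from that of $L$ by $O(\ell^2|z|)$. The disc $|w-1|<1/(4\ell)$ therefore contains a single simple eigenvalue $e^{\Lambda(z)}$, with spectral projection $\Pi_z=\Pi+O(\ell|z|)$. Here $\Lambda$ is analytic, $\Lambda(0)=0$ and $|\Lambda|\le1/(2\ell)$.

Integrating the resolvent over the two boundary circles of $\Omega$ gives
$$
\mathbb Ee^{zn\bar U}=e^{n\Lambda(z)}\big(1+O(\ell|z|)\big)+O(\ell e^{-n/\ell}).
$$
For $n\ge\ell^2$, the ratio of the left side to $e^{n\Lambda(z)}$ is within $1/2$ of $1$. Thus $\log\mathbb Ee^{zn\bar U}=n\Lambda(z)+O(1)$ on the complex disc. Letting $n\to\infty$ identifies $\Lambda'(0)$ with $p$, and $\Lambda''(0)$ with the long-run variance of $U_t$.

The eigenfunction $g_z=\Pi_zh_\delta$ satisfies $|g_z|\le Ch_\delta$ and $|\int g_z|\ge1/2$. Integrating its eigenvalue equation gives
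$$
(e^{\Lambda(z)}-1)\int g_z=(e^z-1)\int Qg_z .
$$
Since $Q$ is positive and $\int Qh_\delta=p$, it follows that $|\Lambda(z)|\le Cp/\ell$. For $|z|\le c/\ell$, Cauchy's estimates now give
$$
|\Lambda(z)-pz|\le Cp\ell|z|^2,\qquad|\Lambda(z)-pz-\tfrac12\Lambda''(0)z^2|\le C\ell^2|z|^3 .
$$
The second estimate proves (5.2). The first proves (5.1) by the exponential Markov inequality, with $z=\pm c'x/\ell$ and $z=-c'/\ell$ for a small constant $c'$. ∎

### 5.2. Comparison with the histogram

For a fixed irreducible chain, it is classical that the empirical stationary vector is close to the histogram. We need this outside an event much rarer than a false alarm.

**Lemma 5.2.** *Suppose that $n\ge\ell^2$ and $\eta:=(\rho+1/n)N\ell\log N\le1$. Then*
$$
\mathbb P\big(\|\widehat\pi_\rho-\nu\|_1>C\eta\big)\le C2^N\exp\Big(-\frac{cn}{N\ell^2}\Big).
$$

*Proof.* By (2.4), there is $j\le C\ell$ such that $\mathbb P(X_0\in A,X_j\notin A)\ge\mu(A)\mu(A^c)/2$ for every union of cells $A$. This event requires an exit from $A$ at one of $j$ steps. Hence
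$$
\mathbb P(X_0\in A,X_1\notin A)\ge c\,\mu(A)\mu(A^c)/\ell .
$$
Write $\Phi(A)=n^{-1}\sum_{a\in A,\,b\notin A}C_{ab}$. By (5.1) and a union bound, outside an event of the stated probability, every nonempty proper $A$ satisfies
$$
\Phi(A)\ge\frac{c\min(\#A,N-\#A)}{N\ell}. \tag{5.3}
$$
In particular, every $\nu(i)$ is positive. Since exits and entries alternate, $|\Phi(A)-\Phi(A^c)|\le1/n$.

Put $r_i=\widehat\pi_\rho(i)/\nu(i)$, and relabel the cells so that $r_1\le\dots\le r_N$. Take $A=\{i+1,\dots,N\}$. In the regularised chain, the stationary flows out of and into $A$ are equal. Therefore
$$
r_{i+1}\Phi(A)\le r_i\Big(\Phi(A)+\frac1n\Big)+\frac{\rho}{1-\rho}.
$$
Since $\rho\le1/2$, (5.3) gives
$$
1+r_{i+1}\le(1+r_i)\Big(1+\frac{CN\ell(\rho+1/n)}{\min(i,N-i)}\Big).
$$
Multiplying over $i$ yields $1+r_N\le(1+r_1)e^{C\eta}$. Since $r_1\le1\le r_N$, we have $|r_i-1|\le C\eta$ for all $i$. Finally, $\|\widehat\pi_\rho-\nu\|_1=\sum_i\nu(i)|r_i-1|$. ∎

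### 5.3. The false-alarm exponent

**Theorem 5.3.** *Suppose that Assumption 2.1 holds and that both segments come from the same system. Let $N,\delta,n_0,n_w,\rho,\tau$ vary so that $K\to\infty$ and*
$$
\frac{N\ell}{n_*}\ll\tau^2\ll\frac1{N\ell},\qquad\rho\ll\frac{\tau}{N\ell\log N}, \tag{5.4}
$$
*where $a\ll b$ means $a/b\to0$. Then*
$$
\log\mathbb P(S>\tau)=-(1+o(1))\,\frac{\lambda\,n_*\tau^2}{8v_*\log K}.
$$

*Proof.* Put $\omega=n_*\tau^2/\ell$ and $\bar v=v_*/\lambda$. By (5.4), $\omega/N\to\infty$, $\tau\to0$, and eventually $\min(n_0,n_w)\ge n_*\ge\ell^2$. Consider first the histogram distance
$$
S'=\|\nu_w-\nu_0\|_1=2\max_AG_A,\qquad G_A=\nu_w(A)-\nu_0(A).
$$
Fix $x\in\mathbb R$. Apply (5.2) to the window with $z=x\omega/(\tau n_w)$, and to the baseline with $z=-x\omega/(\tau n_0)$. Both values are $O(\tau/\ell)$. The means cancel, and independence gives, uniformly in $A$,
$$
\frac1\omega\log\mathbb E\exp\Big(\omega x\,\frac{G_A}{\tau}\Big)=\frac{x^2\sigma^2(A)}{2\ell}+O_x(\omega^{-1}+\tau). \tag{5.5}
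$$

Take $x=1/(2\bar v)$. Theorem 4.3, the exponential Markov inequality and a union bound over the $2^N=e^{o(\omega)}$ sets $A$ give
$$
\mathbb P(S'>\tau)\le\exp\big(-(1+o(1))\,\omega/(8\bar v)\big).
$$

For the reverse inequality, let $A$ maximise $\sigma^2(A)$. By Theorem 4.3, the right side of (5.5) converges to $\bar vx^2/2$ for every real $x$. This limit is finite and differentiable. By the Gärtner–Ellis theorem [DZ, Theorem 2.3.6], $G_A/\tau$ therefore satisfies a large deviation principle with speed $\omega$ and rate function $u^2/(2\bar v)$. Hence
$$
\mathbb P(S'>\tau)\ge\mathbb P(G_A/\tau>1/2)=\exp\big(-(1+o(1))\,\omega/(8\bar v)\big).
$$

It remains to pass from $S'$ to $S$. For either segment, (5.4) gives
$$
\frac\eta\tau\le\frac{\rho N\ell\log N}{\tau}+\frac N\omega\,\tau\log N\to0,\qquad\frac{n_*}{N\ell^2}=\frac{\omega}{\tau^2N\ell}\gg\omega\gg N .
$$
By Lemma 5.2, $|S-S'|=o(\tau)$ outside an event whose probability is eventually smaller than $e^{-b\omega}$ for every fixed $b$. Applying the estimates for $S'$ at thresholds $(1\pm o(1))\tau$ completes the proof. ∎

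### 5.4. The detection boundary

For a false-alarm level $\alpha$, define
$$
\tau_\alpha=\Big(\frac{8v_*\log K\,\log(1/\alpha)}{\lambda\,n_*}\Big)^{1/2}.
$$

**Corollary 5.4.** *Suppose that Assumption 2.1 holds, that $K\to\infty$, and that (5.4) holds with $\tau=\tau_\alpha$. The smallest threshold with false-alarm probability at most $\alpha$ is $(1+o(1))\tau_\alpha$.*

*Suppose now that the window comes from another map, which may vary with the parameters, has the same noise level and satisfies Assumption 2.1 with the same constants. Let $\pi_0,\pi_w$ be the two vectors of stationary cell masses, and fix $\varepsilon>0$. At the above threshold, the detection probability tends to one if $\|\pi_w-\pi_0\|_1\ge(1+\varepsilon)\tau_\alpha$, and to zero if $\|\pi_w-\pi_0\|_1\le(1-\varepsilon)\tau_\alpha$.*

*Proof.* The first assertion follows from Theorem 5.3 at thresholds $(1\pm\varepsilon)\tau_\alpha$. By (5.1) and a union bound, each histogram is within $O_{\mathbb P}(\sqrt{N\ell/n_*})=o_{\mathbb P}(\tau_\alpha)$ of its vector of cell masses in $\ell^1$. Lemma 5.2 then gives $S=\|\pi_w-\pi_0\|_1+o_{\mathbb P}(\tau_\alpha)$. ∎

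**Remark 5.5.** Condition (5.4) can be met whenever $n_*\gg N^2\ell^2$. One example is $n_0=n_w=N^3$, $\tau=N^{-3/4}$ and $\rho=N^{-2}$. This threshold is much larger than the partition bias, which is $O(1/N)$.

**Remark 5.6.** For the noiseless doubling map with $N=2^k$, the binned process is exactly a Markov chain, as assumed in [R]. Here $\lambda/\log K=1/k$, and the exponent is $(1+o(1))\,n_*\tau^2/(8v_*k)$. The logarithmic loss therefore occurs within the hypotheses of [R].

## 6. Conclusion

We have found the moderate-deviation exponent of the false-alarm probability for the stationary-distribution score. To first order it depends on the map only through its Lyapunov exponent, and on the partition and the noise only through $\log\min(N,1/\delta)$. The exponent is attained by the occupation frequency of a set of points that avoid a small hole for as long as their orbits can be predicted. Theorem 3.3 explains why no other set fluctuates more.

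These conclusions concern the score $S$ with small regularisation, at levels with $\log(1/\alpha)\gg N$. They are not lower bounds for arbitrary detectors. We have also not determined the exponent for a threshold $\tau$ that stays fixed. That would call for an analogue of Theorem 3.3 for exponential moments.
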